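# The entropy of Nash equilibria in elongated random two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Nash equilibria of $M\times N$ games with Gaussian payoffs that are independent between sites and have correlation $\kappa$ at each site. We let $M\to\infty$ at a fixed, sufficiently large aspect ratio $\lambda=N/M$. For fixed $0<|\kappa|<1$ we prove that, with probability tending to one, the logarithm of the number of equilibria divided by $M$ is within $7/\ln\lambda$ of $\ln(1+1/\kappa)$ if $\kappa>0$, and of $\ln(1/|\kappa|)$ if $\kappa<0$. The increase of this entropy with $\kappa$, predicted for square games, is thus reversed at positive $\kappa$. We also show that the largest entropy attainable by varying $\kappa$ is $(\frac12+o(1))\ln\ln\lambda$ as $\lambda\to\infty$.

&nbsp;

The more equilibria a game has, the less the concept of equilibrium predicts. It is therefore natural to ask which features of a game produce many of them. Consider a player $X$ with $M$ pure strategies, a player $Y$ with $N\ge M$ pure strategies, and payoff matrices $a$ and $b$. Mixed strategies $x,y$ form a Nash equilibrium (NE) if $x$ is supported on the largest entries of $ay$ and $y$ on the largest entries of $b^Tx$.

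Berg [1] studied square Gaussian games by the replica method, following an annealed calculation with Weigt [2]. He found that the entropy of NE rises with the correlation $\kappa$ between the payoffs, from $0$ for zero-sum games to about $0.358$ for identical payoffs. Keiding's bound for all nondegenerate square games is $0.955$ [3]. Both [1] and [2] leave rectangular games open.

The rigorous results on rectangular games that we know of concern means, pure equilibria or worst cases. For independent payoffs, fixed $M$ and $N\to\infty$, McLennan and Berg [4] showed that the mean number of NE is asymptotic to $(\sqrt{\pi\ln N}/2)^{M-1}/\sqrt M$. Roberts [5] computed means for Cauchy games with equal or opposite payoffs. Ickstadt, Theobald and von Stengel [6] found the asymptotic maximum for fixed $M$. Quint and Shubik [7] proved that a nondegenerate game with $a=b$ has at most $2^M-1$ NE.

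In this paper we determine the *typical* number of NE in proportional games of large aspect ratio. The result limits how far the picture of [1] extends: in these games weak correlation, and not common interest, produces the most equilibria.

We use random polytopes, as do Bárány, Vempala and Vetta [8], and we strengthen a second-moment estimate by concentration, as does Frieze [9]. The appendices also borrow the use of Sudakov's inequality from work on the perceptron [10], and that of cube sections from discrepancy theory [11].

Section I states the results and Section II proves the upper bounds. Section III proves the lower bound, with one step deferred to the appendices. A discussion and an outlook follow.

## I. The ensemble and its entropy

Let $N=\lceil\lambda M\rceil$. The pairs $(a_{ij},b_{ij})$ are independent, and each consists of two standard Gaussians with correlation $\kappa\in(-1,1)$. Almost surely every NE has supports $I,J$ of equal size $k$ and is determined by them. Let $\mathcal N$ be the number of NE, let $\mathcal N_k$ count those of support size $k$, and put $S=M^{-1}\ln\mathcal N$. "With high probability" (whp) refers to $M\to\infty$ at fixed $\lambda$ and $\kappa$. Define

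$$
S_\infty(\kappa)=\begin{cases}\ln(1+1/\kappa),&\kappa>0,\\ \ln(1/|\kappa|),&\kappa<0,\end{cases}
\qquad
p(\kappa)=\begin{cases}1/(1+\kappa),&\kappa>0,\\ 1,&\kappa<0,\end{cases}
\qquad
\kappa_\lambda=\frac{\ln\ln\lambda}{\sqrt{\ln\lambda}} .
$$

**Theorem 1.** *For every $\kappa_0\in(0,1)$ there is $\lambda_0$ such that, if $\lambda\ge\lambda_0$ and $\kappa_\lambda\le|\kappa|\le\kappa_0$, then whp*

$$|S-S_\infty(\kappa)|\le 7/\ln\lambda ,$$

*and all but an exponentially small fraction of the NE satisfy $|k/M-p(\kappa)|\le3/\sqrt{\ln\lambda}$.*

**Theorem 2.** *Let $\lambda$ be sufficiently large. For every $\kappa\in(-1,1)$, whp $S\le\frac12\ln\ln\lambda+2$. For $\kappa=\kappa_\lambda$, whp $S\ge\frac12\ln\ln\lambda-\ln\ln\ln\lambda-1$.*

We write $\sigma^2=1-\kappa^2$ and $t=\sqrt{2\ln\lambda}$. Inequalities are asserted for $t$ large in terms of $\kappa_0$, and then for $M$ large. The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $H=1-\Phi$. We use $\varphi(\nu)/H(\nu)\le\nu+1/\nu$ for $\nu>0$.

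A matrix is *tame* if its operator norm is at most $3\sqrt N$ and every submatrix with at most $2M$ rows and $2M$ columns has norm at most $3t\sqrt M$. An $M\times N$ matrix of independent centred Gaussians with a common variance at most $1$ is tame except with probability $2e^{-M}$. This follows from Gaussian concentration and a union bound over at most $(2\lambda)^{2M}$ sets of columns.

Unless stated otherwise, $x$ and $y$ are scaled to unit length. We put $\omega=\max_i(ay)_i$ and $\nu=\max_j(b^Tx)_j$.

## II. The annealed bound

Define $\nu_0$ by $\lambda H(\nu_0)=t^3$, so that $t/2<\nu_0<t$. For given supports, the $I\times J$ submatrix of $b$ determines $x$ and $\nu$. The other columns are no better for $Y$ with probability $\Phi(\nu)^{N-k}$, which is at most $e^{-t^3M/2}$ if $\nu<\nu_0$. There are at most $e^{t^2M}$ pairs $(I,J)$. Hence whp every NE is *admissible*, meaning that $t/2\le\nu\le3\sqrt N$ and $|\omega|\le3\sqrt N$.

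Let $a',b'$ be the $I\times J$ submatrices. Let $e=\mathbf 1/\sqrt k$, and let $P$ be the projection onto $e^\perp\subset\mathbb R^k$. We give a NE the weight

$$r=\frac{|\det Pb'P|}{|\det Pa'P|},$$

with determinants taken on $e^\perp$.

**Proposition 3.** *Let $\kappa\ne0$, $|I|=k\ge3$ and $\alpha\in\{0,3/2\}$, and let $\pm$ be the sign of $\kappa$. Summing over admissible NE with row support $I$,*

$$\mathbb E\sum r^\alpha\le N^Ce^{4M/t^2}|\kappa|^{-k}\sup_\omega\Phi(\pm\omega)^k\Phi(\omega)^{M-k}.\tag{1}$$

*Proof.* The Kac–Rice formula [12] gives the expected weighted number of zeros of a Gaussian field. It is the integral of the field's density at zero times the conditional mean of the weight multiplied by the absolute Jacobian. Fix $J$ and apply it to the equations $a'y=\omega\mathbf1$, $b'^Tx=\nu\mathbf1$, with $x,y$ in the positive part of the unit sphere.

Given $b'^Tx=\nu\mathbf 1$, the vector $a'y$ has mean $\kappa\nu\|y\|_1x$ and covariance $\mathrm{Id}-\kappa^2xx^T$. The density is therefore at most

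$$\sigma^{-1}\varphi(\nu)^k\prod_i\varphi(\omega-\kappa\nu\|y\|_1x_i).$$

The constraints outside the supports contribute $\Phi(\nu)^{N-k}\Phi(\omega)^{M-k}$.

The Jacobian is $k\Delta_a\Delta_b$, where $\Delta_a=|\det(Pa'|_{y^\perp})|$ and $\Delta_b=|\det(Pb'^T|_{x^\perp})|$. At a zero we have $|\det Pa'P|=(y\cdot e)\Delta_a$, and likewise for $b'$. Thus $r\le\sqrt k\,\Delta_b/\Delta_a$.

Condition on both equations. In suitable orthonormal bases, $Pa'|_{y^\perp}$ has $k-2$ independent standard Gaussian rows, in directions orthogonal to $x$ and $e$. Its last row is independent of them, has a mean of norm at most $\nu\sqrt k$, and has independent entries with a common variance in $[\sigma^2,1]$. So $\Delta_a$ is a product of independent variables $\chi_2\cdots\chi_{k-1}$ and the modulus of a conditionally Gaussian variable. Since $\mathbb E\chi_i^s=i^{s/2}(1+O(1/i))$, we get $\mathbb E\Delta_a^s\le N^C(k!)^{s/2}$ for $-3/4\le s\le15/2$. The same holds for $\Delta_b$.

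Hölder's inequality now gives $\mathbb E\,\Delta_a^{1-\alpha}\Delta_b^{1+\alpha}\le N^Ck!$. The contribution of $(I,J)$ is therefore at most

$$N^Ck!\,\sup_{\nu,\omega}\ \varphi(\nu)^k\Phi(\nu)^{N-k}\Phi(\omega)^{M-k}\iint\prod_i\varphi(\omega-\kappa\nu\|y\|_1x_i)\,dx\,dy,\tag{2}$$

with the supremum taken over admissible values.

Radial projection from the simplex shows that $\int F(\|y\|_1)\,dy\le\sup_{1\le L\le\sqrt k}L^kF(L)/(k-1)!$ for $F\ge0$. Put $R=|\kappa|\nu L\le3N$ and

$$f(R)=R^{k-1}\int\prod_i\varphi(\omega\mp Rx_i)\,dx .$$

In polar coordinates, $\int_0^\infty f=\Phi(\pm\omega)^k$. Also $f\ge f(R)/2$ on $[R,R+N^{-2}]$, so $f(R)\le2N^2\Phi(\pm\omega)^k$. Hence $k!$ times the double integral in (2) is at most $N^C(|\kappa|\nu)^{-k}\Phi(\pm\omega)^k$.

To sum over $J$, use $\binom NkH^k\Phi^{N-k}\le1$, which gives

$$\binom Nk\varphi(\nu)^k\Phi(\nu)^{N-k}\le(\nu+1/\nu)^k.\tag{3}$$

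Since $\nu\ge t/2$, this proves (1). ∎

Now take $\alpha=0$ and sum over $I$. For $\kappa<0$ we use $\binom Mk\Phi(-\omega)^k\Phi(\omega)^{M-k}\le1$. There are only polynomially many NE with $k\le2$. By Markov's inequality, whp and for all $k$,

$$\mathcal N_k\le e^{5M/t^2}\begin{cases}\binom Mk\kappa^{-k},&\kappa>0,\\ |\kappa|^{-k},&\kappa<0.\end{cases}\tag{4}$$

The bound (2) also holds at $\kappa=0$, and it gives the first half of Theorem 2. Replace the product in (2) by $(2\pi)^{-k/2}$. Then $k!$ times the double integral is at most $N^C(\sqrt{2\pi}/4)^k\le N^C$. The left side of (3) is at most $(t+1)^M$ for $t/2\le\nu\le t$, and at most $e^{N\varphi(t)}\le e^M$ for $\nu>t$. Summing over $I$, we find that whp $S\le\ln(2t+2)+o(1)\le\frac12\ln\ln\lambda+2$.

## III. The typical number of Nash equilibria

Assume now that $\kappa_\lambda\le|\kappa|\le\kappa_0$, so that $|\kappa|t\ge\ln t$.

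A finite list of numbers is *$\beta$-regular* if its $\ell$-th smallest entry is at least $(\ell/M)^2/\beta$ for every $\ell\le M$ for which that entry exists. Adjoining entries that are at least $1/\beta$ preserves this property. A NE is *regular* if both lists

$$\{\sqrt My_j\}_{j\in J}\cup\{\omega-(ay)_i\}_{i\notin I},\qquad\{\sqrt Mx_i\}_{i\in I}\cup\{\nu-(b^Tx)_j\}_{j\notin J}$$

are $t^5$-regular. We call the payoff differences in these lists *slacks*.

Fix $k=\lceil p(\kappa)M\rceil\ge M/2$, a set $I$ of $k$ rows, and $\varepsilon=t^{-701}$. In this section $y$ is scaled to have sum one, and $b_j\in\mathbb R^I$ is the $j$-th column of the matrix $b_I$ formed by these rows.

### A. The best responses of player Y

Let $\Pi$ be the convex hull of the $b_j$. The union bound that opens Section II shows that whp every facet of $\Pi$ has signed distance at least $\nu_0$ from the origin. In particular, the origin is interior.

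The ray in a unit direction $\theta$ then leaves $\Pi$ at a point $\rho\theta=b_Iy$. This point lies in a facet $J$ with outer unit normal $x$ and distance $\nu$. Call $\theta$ *good* if the origin is interior,

$$\nu\ge\nu_0,\qquad\rho^2\le\min(\nu^2+3,N),\qquad|y|^2\le3/k,$$

and the lists $\{ky_j/2\}_{j\in J}$ and $\{\nu-b_j\cdot x\}_{j\notin J}$ are $t^5$-regular.

By rotation invariance, the joint law of $\nu,\rho,y$ and the slacks does not depend on $\theta$. Given these quantities,

$$x=(\nu/\rho)\,\theta+\sqrt{1-\nu^2/\rho^2}\;\xi,\tag{5}$$

where $\xi$ is a uniform unit vector orthogonal to $\theta$.

**Lemma 4.** *Every fixed $\theta$ is good with probability at least $1/2$.*

*Proof.* We may take $\theta$ uniform. Write $b_j=\nu x+\gamma_j$ for $j\in J$, with $\gamma_j\in x^\perp$. Let $\mathrm{vol}(\gamma)$ be the volume of the facet.

By the affine Blaschke–Petkantschin formula [13], the change of variables to $(x,\nu,\gamma)$ has Jacobian proportional to $\mathrm{vol}(\gamma)$. An area element $dA$ of the facet subtends the solid angle $\nu\rho^{-k}dA$, and $\rho^2=\nu^2+|\gamma y|^2$. Thus, given $\nu$, the pair $(\gamma,y)$ has density proportional to

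$$(\nu^2+|\gamma y|^2)^{-k/2}$$

with respect to the following reference law: $y$ is uniform on the simplex, and $\gamma$ is an independent standard Gaussian matrix weighted by $\mathrm{vol}(\gamma)^2$.

Under the reference law, whp $|y|^2\le2.5/k$ and $|\gamma y|^2\le3$. For the second claim, note that it fails with exponentially small probability for unweighted $\gamma$ and any such $y$, while $\mathbb E\,\mathrm{vol}^4/(\mathbb E\,\mathrm{vol}^2)^2=k(k+1)/2$. The density decreases in $|\gamma y|$, so $|\gamma y|^2\le3$ whp under the true law too. Also $\rho\le\max_j\theta\cdot b_j\le\sqrt N$ whp.

Next write $\gamma y=\gamma\mathbf1/k+\gamma(y-\mathbf1/k)$. Under the reference law the first term is an isotropic Gaussian independent of the second. The second is distributed as $|y-\mathbf1/k|$ times a vector whose law does not depend on $y$. Convolution with an isotropic Gaussian preserves radially decreasing functions. Hence the true density of $y$ is a nonincreasing function of $|y|$, and $|y|^2\le3/k$ whp.

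Write $y=(u,(1-u)y')$ with $y'$ in the smaller simplex. For fixed $y'$, the norm $|y|$ decreases in $u$ on $[0,1/k]$. On this interval the volume factor $(1-u)^{k-2}$ lies between $1/3$ and $1$. Thus $\mathbb P(ky_1\le s)\le3s$ for $s\le1$.

Given the facet, the other numbers $b_j\cdot x$ are independent standard Gaussians conditioned to lie below $\nu$. If $\nu\ge\nu_0$ and $s\le1/t$, each slack is at most $s$ with probability at most $2s\varphi(\nu_0-1/t)\le Cst^4/\lambda$. So each list has on average at most $Ct^4sM$ entries below $s$.

If a list is not $t^5$-regular, then for some power of two $\ell\le M$ it has $\ell$ entries below $4(\ell/M)^2t^{-5}$. By Markov's inequality this has total probability at most $\sum_\ell C\ell/(tM)\le C/t$. ∎

### B. A weighted count of equilibria

The facets with $x\cdot e>0$ project under $P$ to non-overlapping simplices. On their union, $w=Pb_Iy$ determines $y=y(w)$ almost everywhere.

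Let $W$ be the sum of the weights $r$ over regular admissible NE with row support $I$ and $|\kappa w|\le2$. Write $a_I=\kappa b_I+\sigma g$ with $g$ an independent standard Gaussian matrix. Player $X$ is indifferent on $I$ exactly when

$$\kappa w+\sigma Pgy=0.$$

Apply the Kac–Rice formula on each facet, given $b_I$. The weight $r$ converts the Jacobian $|\det Pa'P|$ into $|\det Pb'P|$, which is the Jacobian of $y\mapsto w$. Therefore

$$\mathbb E[W\mid b_I]=\int\varphi_{\sigma^2|y(w)|^2}(\kappa w)\,\pi(w)\,dw.\tag{6}$$

Here $\varphi_v$ is the density of $N(0,v\,\mathrm{Id})$ on $e^\perp$. The factor $\pi(w)$ is the probability, given indifference, that $w$ yields a NE counted in $W$.

**Lemma 5.** $\mathbb EW\ge|\kappa|^{-k}e^{-\varepsilon M}$.

*Proof.* Put $w=\rho P\theta$ and $z=\kappa w$. Restrict (6) to good directions with $\theta\cdot e>0$ and

$$|z|\le2,\qquad\|z\|_\infty\le\frac{|\kappa|t}{20\sqrt k},\qquad\|\xi\|_\infty\le\frac t{20\sqrt k}.\tag{7}$$

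Since $\rho\ge t/2$, we have $\theta\cdot e\ge0.9$ and $\theta_i\ge0.8/\sqrt k$. Then (5) gives $x_i\ge1/(2\sqrt k)$ for all $i\in I$. So the list of $x$ and its slacks is $t^5$-regular.

The payoff of $X$ against $y/|y|$ is

$$\omega=\frac{\kappa\rho\,\theta\cdot e+\sigma|y|\zeta}{\sqrt k\,|y|},$$

where $\zeta=e\cdot gy/|y|$ is a standard Gaussian independent of $Pg$. With probability at least $1/3$ we have $0\le\zeta\le1$. Then $|\omega|\le3\sqrt N$, and $\omega\ge\kappa t/4$ if $\kappa>0$.

Rows outside $I$ occur only for $\kappa>0$, and their payoffs against $y/|y|$ are independent standard Gaussians. If all their slacks are at least $1$, the NE is regular, because $\sqrt M/|y|\ge k/2$. Hence $\pi(w)\ge\frac13\Phi(|\kappa|t/4-1)^{M-k}$.

On the restricted set,

$$dw=\frac{x\cdot e}{x\cdot\theta}\,\rho^{k-1}d\theta\ge\tfrac12\rho^{k-1}d\theta.$$

Since the law of $(\nu,\rho,y)$ and the slacks does not depend on $\theta$, we may hold these fixed and integrate over $\theta$ first. At fixed $\rho$ we have $dz\le(|\kappa|\rho)^{k-1}d\theta$. With Lemma 4 this gives

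$$\mathbb EW\ge\tfrac1{12}|\kappa|^{-(k-1)}\,\Phi(|\kappa|t/4-1)^{M-k}\inf_{v\le3/k}\mathbb P\big(\text{(7) holds}\big),$$

where now $z$ has density $\varphi_v$.

Šidák's inequality [14] states that $\mathbb P(|G_i|\le s\text{ for all }i)\ge\prod_i\mathbb P(|G_i|\le s)$ for every centred Gaussian vector $G$. Apply it to $z$, and to a standard Gaussian $G$ in $\theta^\perp$ with $\xi=G/|G|$. The events $|z|>2$ and $|G|<\sqrt k/2$ have probability at most $e^{-ck}$. So (7) has probability at least $\frac14(1-2H(|\kappa|t/40))^{2k}$. Since $|\kappa|t\ge\ln t$, both Gaussian tails in our bound are smaller than any fixed negative power of $t$. ∎

### C. Pairs of equilibria

The next estimate needs no information about the overlap of two equilibria. Its point is that a Gaussian density, maximized over polynomially bounded parameters, still has a polynomially bounded integral.

**Lemma 6.** *Summing over ordered pairs of distinct NE counted in $W$, we have $\mathbb E\sum rr'\le M^C|\kappa|^{-2k}$.*

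*Proof.* Given $b_I$, the two-point version of (6) bounds the mean by

$$\iint\varphi_v(\kappa w)\,\varphi_{v'}(\kappa w'-\vartheta\kappa w)\,dw'\,dw,\tag{8}$$

where

$$v=\sigma^2|y|^2,\qquad\vartheta=\frac{y\cdot y'}{|y|^2},\qquad v'=\sigma^2\,\mathrm{dist}(y',\mathbb Ry)^2.$$

The integral runs over points in different facets that obey the regularity bounds and $|\kappa w|\le2$. Some coordinate of $y'$ lies outside the support of $y$, and by regularity it is at least $t^{-5}M^{-3}$. Thus $v,v'\in[M^{-7},1]$ and $\vartheta\in[0,M]$.

Choose a power $\tilde v$ of $1+1/M$ with $1+1/M\le\tilde v/v'\le(1+1/M)^2$. Choose a multiple $\tilde\vartheta$ of $M^{-4}$ within $M^{-4}$ of $\vartheta$. For $|z_0|\le2$, the Cauchy–Schwarz inequality gives

$$\frac{|z-\tilde\vartheta z_0|^2}{\tilde v}\le\frac{|z-\vartheta z_0|^2}{v'}+\frac{4M^{-8}}{\tilde v-v'},$$

and the last term is at most $4$. Hence $\varphi_{v'}(z-\vartheta z_0)\le C\varphi_{\tilde v}(z-\tilde\vartheta z_0)$.

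There are at most $M^C$ pairs $(\tilde v,\tilde\vartheta)$. The inner integral in (8) is therefore at most $M^C|\kappa|^{-k}$, however $v'$ and $\vartheta$ depend on $w'$. The outer integral is bounded in the same way. ∎

Let $W'$ be the part of $W$ with $r\le R:=e^{10M/t^2}$. By (1) with $\alpha=3/2$,

$$\mathbb E(W-W')\le N^Ce^{-M/t^2}|\kappa|^{-k}.$$

So $\mathbb EW'\ge\frac12|\kappa|^{-k}e^{-\varepsilon M}\ge R$. Also $\mathbb EW'^2\le M^C|\kappa|^{-2k}+R\,\mathbb EW'$. By the Paley–Zygmund inequality, $W'\ge\frac12\mathbb EW'$ with probability at least $e^{-3\varepsilon M}$. In that case $I$ supports at least $|\kappa|^{-k}e^{-11M/t^2}$ regular NE.

The fraction of sets $I$ with this property has mean at least $e^{-3\varepsilon M}$. It therefore exceeds half this value with probability at least half this value. We conclude that, with probability at least $\exp(-t^{-700}M)$, the number of regular NE of support size $k$ is at least

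$$K=\binom Mk|\kappa|^{-k}e^{-12M/t^2}.\tag{9}$$

### D. From rare to typical games

The following statement is proved in Appendix B.

**Proposition 7.** *Let $|\kappa|\le\kappa_0$, $M/2\le k\le M$ and $K\ge e^{M/t}$. Suppose that with probability at least $\exp(-t^{-700}M)$ there are at least $K$ regular NE of support size $k$. Then whp $\mathcal N_k\ge Ke^{-M/t^2}$.*

*Proof of Theorems 1 and 2.* For our choice of $k$ we have $\binom Mk|\kappa|^{-k}=e^{MS_\infty(\kappa)+o(M)}$. Proposition 7 and (9) give $S\ge S_\infty-14/t^2$ whp. Summing (4) gives $S\le S_\infty+6/t^2$ whp. Since $t^2=2\ln\lambda$, the first claim of Theorem 1 follows.

Put $s=3/\sqrt{\ln\lambda}$. The terms of (4) with $|k/M-p(\kappa)|>s$ sum to at most $Me^{M(S_\infty+5/t^2-36/t^2)}$. For $\kappa>0$ this is Hoeffding's inequality. For $\kappa<0$ it follows from $\kappa_0^{s}\le e^{-36/t^2}$. Comparison with the lower bound proves the second claim.

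Taking $\kappa=\kappa_\lambda$ gives the remaining half of Theorem 2. ∎

## IV. Discussion of the results

### A. Dependence on the correlation

The function $S_\infty$ tends to $0$ as $\kappa\to-1$ and to $\ln2$ as $\kappa\to1$. It diverges on both sides of $\kappa=0$. For any $0<\kappa_1<\kappa_2<1$ and all sufficiently large $\lambda$, the less correlated game therefore has exponentially more NE.

Moreover, $S_\infty>\ln2$ on $(-\frac12,0)\cup(0,1)$. For each such $\kappa$ and all sufficiently large $\lambda$, a typical game has exponentially more NE than *every* nondegenerate game of the same size with identical payoffs, by the bound of [7]. In the square ensemble of [1], identical payoffs maximize the predicted entropy.

### B. A geometric interpretation

The proof suggests the following picture. For a fixed row support, the map from $w=Pb_Iy$ to $Pa_Iy$ is piecewise linear. On each piece it preserves volume up to a factor that is negligible on our scale. On large scales, however, it multiplies lengths by $|\kappa|$. It must therefore fold over itself about $|\kappa|^{-k}$ times, and each preimage of zero makes $X$ indifferent.

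For $\kappa>0$, the rows in use pay $X$ more than the others, so all supports contribute and $\sum_k\binom Mk\kappa^{-k}=(1+1/\kappa)^M$. For $\kappa<0$ they pay less, so $X$ must use nearly all of them.

## V. Summary and outlook

We have found the typical entropy and support size of NE at large aspect ratio, for every fixed correlation with $0<|\kappa|<1$. We have also found, to leading order, the largest entropy that any correlation can produce.

In the window $|\kappa|<\kappa_\lambda$, which contains independent payoffs, we prove only upper bounds. Our value of $\lambda_0$ is very large, and the results say nothing about square games. It remains open at which aspect ratio the entropy first ceases to increase with $\kappa$.

## Appendix A: Steering residuals with fresh noise

Call two vectors *$\delta$-close* if $\min(|y-y'|,|y+y'|)<\delta$.

**Lemma 8.** *Let $\delta,\zeta\in(0,1)$ and $L\ge\max(n,1)$, and put $\Lambda=CL\delta^{-2}\ln(2/\zeta)$ with $C$ sufficiently large. Consider $K$ pairs $(y_s,h_s)$ with $|y_s|\le1$, $h_s\in\mathbb R^n$ and $|h_s|^2\le L$. Suppose each $y_s$ is $\delta$-close to at most $K_0$ of the vectors, and $K\ge K_0e^\Lambda$. Let $G$ be a standard Gaussian matrix with $n$ rows. With probability at least $1-\Lambda e^{-c\delta^2L}$, at least $Ke^{-\Lambda}$ indices satisfy $|h_s+Gy_s|\le\zeta\sqrt L$.*

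*Proof.* For each $s$ we have $\mathbb P(|Gy_s|>4\sqrt L)\le e^{-9L/2}$.

Consider a group of $\lceil e^L\rceil$ indices, no two of them $\delta$-close, whose residuals have norm between $R/2$ and $R$. The variables $(h_s/|h_s|)\cdot Gy_s$ have variance at most $1$ and mutual $L^2$-distances at least $\delta$. Sudakov's inequality [15] states that $n_0$ centred jointly Gaussian variables at mutual distances at least $\delta$ have expected maximum at least $c\delta\sqrt{\ln n_0}$. By Gaussian concentration, one of our variables is below $-c_0\delta\sqrt L$ except with probability $e^{-c\delta^2L}$, where $c_0\le1$ is a positive absolute constant.

Put $\vartheta=c_0\delta/48$, and add the noise $\vartheta RL^{-1/2}Gy_s$ to each residual. Except with probability $Ce^{-c\delta^2L}$, some member of the group then has squared residual at most

$$R^2(1-c_0\delta\vartheta+16\vartheta^2)=R^2(1-32\vartheta^2).$$

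The same conclusion holds if some residual starts below $R/2$, since $(\frac12+4\vartheta)^2\le1-32\vartheta^2$.

As long as $2K_0\lceil e^L\rceil$ indices survive, at least half of them can be placed greedily in disjoint groups of pairwise non-close indices. By Markov's inequality, at least half the groups succeed, except with probability $Ce^{-c\delta^2L}$. One round thus multiplies $R^2$ by $1-32\vartheta^2$ and divides the number of survivors by at most $8e^L$.

Use independent noise in successive rounds, starting from $R=5\sqrt L$. The total variance used is at most $25/32$. Reveal the unused part of the variance first. Except with probability $2e^{-9L/2}$, this leaves at least half of the residuals below $5\sqrt L$. After $C\delta^{-2}\ln(2/\zeta)$ rounds we have $R\le\zeta\sqrt L$. ∎

## Appendix B: Proof of Proposition 7

We first show that a typical game has many pairs of supports that violate few constraints. We then remove these violations, a quarter at a time.

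Put $\eta=t^{-100}$, $m_0=\lceil\eta M\rceil$ and $m_{l+1}=\lfloor3m_l/4\rfloor$. Define $\beta_{m_0}=t^6$ and $\beta_{m_{l+1}}=(1+m_l/N)\beta_{m_l}$, so that all $\beta_m\le2t^6$. Since $|\kappa|\le\kappa_0$, we can write

$$a=\mu+\eta g,\qquad b^T=\tilde\mu+\eta\tilde g.$$

Here $g$ and $\tilde g$ are standard Gaussian matrices, independent of each other and of the Gaussian pair $(\mu,\tilde\mu)$. Below, $A=\mu+\eta g$ stands for either matrix. For $b^T$, the roles of $I,J$ and of $x,y$ are exchanged.

A pair $(I,J)$ of $k$-element sets is an *$m$-solution* for $A$, with defect sets $D\subset I$ and $D'\subset I^c$, if $|D|=m$, $|D'|\le m$, and there are a unit vector $y$ supported on $J$ and a number $\omega$ with the following properties. Write $h_i=((\mu y)_i-\omega)/\eta$ and $h_i^+=\max(h_i,0)$.

* (a) $(Ay)_i=\omega$ for $i\in I\setminus D$.
* (b) The list made of $\sqrt My_j$ for $j\in J$, the slacks $\omega-(Ay)_i$ for $i\notin I\cup D'$, and $|D'|$ copies of $\eta$ is $\beta_m$-regular.
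* (c) $\sum_Dh_i^2\le\beta_mm$ and $\sum_{D'}(h_i^+)^2\le\beta_mm$.

These conditions do not involve the rows $D\cup D'$ of $g$. A $0$-solution for both matrices supports a NE.

### 1. Many solutions with few defects

**Lemma 9.** *Under the hypothesis of Proposition 7, whp at least $K/4$ pairs are $m_0$-solutions for both matrices.*

*Proof.* Let $\mathcal A$ be the event in the hypothesis, and let $\pi=\mathbb P(\mathcal A\mid\mu,\tilde\mu)$. The set where $\pi\ge\frac12e^{-\eta^7M}$ has probability at least $\frac12e^{-\eta^7M}$. By Gaussian isoperimetry [15], whp $(\mu,\tilde\mu)$ lies within Frobenius distance $C\sqrt{\eta^7M}$ of this set. By the Cauchy–Schwarz inequality, a shift of length $s$ turns a value $\pi$ into a value at least $\pi^2e^{-s^2/\eta^2}$. Thus whp $\pi\ge e^{-C\eta^5M}$.

Call a NE *flat* if $\sum_{i\in D}(gy)_i^2\le t^3m_0$ for all sets $D$ of at most $m_0$ rows, and likewise for $\tilde gx$. Given $a$ and $b$, the entries of $g$ are independent Gaussians with variance at most $1$ and mean $\eta(a-\kappa b)/\sigma^2$. If $a,b$ are tame, the mean contributes at most $\sqrt{m_0}$ to $|(gy)_D|$. The fluctuating part has squared norm above $t^3m_0/4$ with probability at most $e^{-t^3m_0/20}$, and there are at most $e^{t^2m_0}$ sets $D$. The same applies to $\tilde g$. So each NE fails to be flat with conditional probability at most $e^{-m_0}$.

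Let $\mathcal A'$ be the event that $g,\tilde g$ are tame and there are at least $K/2$ flat regular NE of support size $k$. Markov's inequality gives $\mathbb P(\mathcal A\setminus\mathcal A')\le Ce^{-m_0}$. Since $m_0$ is much larger than $\eta^5M$, whp $\mathbb P(\mathcal A'\mid\mu,\tilde\mu)\ge e^{-C\eta^5M}$. Fix such a pair $(\mu,\tilde\mu)$.

Let $\mathcal B$ be the event that $g,\tilde g$ are tame and the conclusion of the lemma fails. It suffices to rule out $\mathbb P(\mathcal B\mid\mu,\tilde\mu)\ge e^{-\eta^5M}$, so assume this inequality.

Talagrand's inequality [16] states that on a product space $\mathbb E\,e^{d(\cdot,\mathcal B)^2/4}\le1/\mathbb P(\mathcal B)$, where

$$d(\psi,\mathcal B)=\sup_{\alpha\ge0,\ |\alpha|\le1}\ \inf_{\psi'\in\mathcal B}\ \sum_{i:\,\psi_i\ne\psi_i'}\alpha_i .$$

Take the $M+N$ rows of $g$ and $\tilde g$ as coordinates. We obtain $\psi\in\mathcal A'$ with $d(\psi,\mathcal B)^2\le C\eta^5M$.

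Call a row *near* for a NE if its slack is below $t^{-5}$; this includes the rows in the supports. A regular NE has at most $4M$ near rows in the two matrices together. Let $\alpha_i$ be the fraction of the flat regular NE of $\psi$, of support size $k$, for which row $i$ is near. Then $|\alpha|\le2\sqrt M$. So there is $\psi'\in\mathcal B$ whose changed rows have total weight at most $C\eta^{5/2}M\le m_0/4$. At least $K/4$ of these NE therefore have at most $m_0/2$ changed near rows.

Take one of them, and keep its $y$ and $\omega$. A row that is not near loses more than half its slack only if $|((g'-g)y)_i|\ge t^{-5}/(2\eta)$, where $g'$ is the matrix in $\psi'$. By tameness, fewer than $m_0/2$ rows do so.

Let $D$ consist of the changed rows in $I$, padded within $I$ to size $m_0$. Let $D'$ consist of the other changed near rows and the rows that lose more than half their slack. Then (a) holds in $\psi'$. Flatness gives (c), because $h_i=-(gy)_i$ on $I$ and $h_i\le-(gy)_i$ elsewhere.

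The list in (b) arises from a $t^5$-regular list by reducing entries by at most half and replacing at most $m_0$ entries by $\eta$. For $\ell>2m_0$, its $\ell$-th smallest entry is at least $(\ell/M)^2/(8t^5)$. For $\ell\le2m_0$, we use $\eta\ge(2m_0/M)^2$. So the list is $t^6$-regular.

The same argument applies to the other matrix. This contradicts $\psi'\in\mathcal B$. ∎

### 2. Solutions are well separated

Put $\delta=t^{-20}$. Consider $m$-solutions with common defect sets, each with a chosen $(y,\omega)$. Suppose the rows of $A$ outside $D\cup D'$ form a tame matrix. We claim that *each $y$ is $2\delta$-close to at most $e^{M/t^2}$ of the others*.

The vectors are nonnegative, so closeness means $|y-y'|<2\delta$. By symmetry assume $\omega\le\omega'$. For $i\in I'\setminus I$, the slack $\omega-(Ay)_i$ belongs to the list of $y$ and is at most $(A(y'-y))_i$. The squares of these slacks therefore sum to at most $36t^2M\delta^2$. The squares of the entries $\sqrt My_j$ with $j\in J\setminus J'$ sum to at most $4M\delta^2$.

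Any $n\le M$ entries of a $\beta$-regular list have squares summing to at least $n^5/(5M^4\beta^2)$. Hence $|I'\setminus I|$ and $|J\setminus J'|$ are at most $Mt^{-5}$. This leaves at most $e^{4M/t^3}$ choices of $(I',J')$, which proves the claim.

### 3. Removing a quarter of the defects

**Lemma 10.** *Let $m=m_l\ge1$, $m'=m_{l+1}$ and $u=m/N$. Fix $D,D'$ and condition on everything except the rows $D\cup D'$ of $g$. Let $\mathcal F$ be a family, determined by the conditioning, of at least $e^{2M/t^2}$ $m$-solutions with these defect sets. Except with conditional probability $3u^{5m}$, either one of $\mu,g,A$ is not tame, or at least $|\mathcal F|\exp(-t^{91}m\ln^2u)$ members are $m'$-solutions.*

*Proof.* Since $1/u\ge\lambda$, every fixed power of $t$ is at most $u^{-1/2}$. We may assume that $\mu$ and the known rows of $A$ are tame. Choose $(y,\omega)$ for each member, and put $q=m-m'=\lceil m/4\rceil$ and $d=m-q+1$. Note that $q-1<m/4$.

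*Allowed corrections.* Consider vectors $v\perp y$, supported on $J$, for which $(Av)_i$ has a common value $\omega_v$ on $I\setminus D$. They form a space of dimension at least $m$. Let $z(v)$ be the vector of changes in the list (b), omitting the copies of $\eta$, when $(y,\omega)$ becomes $(y+v,\omega+\omega_v)$. Require also that the $q-1$ smallest of these entries stay unchanged. Choose a $d$-dimensional space $V$ of such vectors, and put

$$\mathcal K=\{v\in V:\|z(v)\|_\infty\le1\}.$$

Tameness gives $|\omega_v|\le3\sqrt{N/(k-m)}\,|v|$, and so $|z(v)|\le\sqrt N|v|/u$. Vaaler's theorem [17] states that every $d$-dimensional central section of $[-1,1]^n$ has volume at least $2^d$. Thus $\mathrm{vol}\,\mathcal K\ge(u/\sqrt N)^d$. Also $|v|\le1$ on $\mathcal K$.

Every entry allowed to change is at least $(q/M)^2/\beta_m\ge u^3$. A correction $v\in u^5\mathcal K$ therefore changes each entry by a relative amount at most $u^2$. If $A$ is tame, we also have

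$$\Big|\big(((Av)_i-\omega_v)/\eta\big)_{i\in D\cup D'}\Big|\le u^{-1}\sqrt m\,|v|,\tag{10}$$

and the same bound holds with $\mu$ in place of $A$.

*Noise that acts on $V$ but hardly on $y$.* Complete $y$ to an orthonormal basis of $\mathbb Ry\oplus V$. By the Cauchy–Binet formula, some set $T\subset J$ of $d+1$ coordinates gives a minor of absolute value at least $\binom k{d+1}^{-1/2}\ge u^d$.

Round $y_T$ to a point $\hat y$ of the grid with spacing $u^{27}/\sqrt{d+1}$. The minor is affine in each coordinate, so we can round each one up or down without decreasing its absolute value. Let $U$ be the space of vectors supported on $T$ and orthogonal to $\hat y$, with orthogonal projection $P_U$. Then $|P_Uy|\le u^{27}$ and $|\det(P_U|_V)|\ge u^d/2$. It follows that

$$\mathrm{vol}(P_U\mathcal K)\ge(u^3/\sqrt m)^d.\tag{11}$$

Let $D_1\subset D$ consist of the $q$ rows with the largest $h_i^2$. There are at most $u^{-Cm}$ possible triples $(T,\hat y,D_1)$. Pass to the largest subfamily with a common triple.

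*Steering.* Put $\hat h_i=h_i$ on $D_1$ and $\hat h_i=2+3h_i^+$ on $D'$. By (c), $|\hat h|^2\le t^7m$. Reveal the rows $D_1\cup D'$ of $g$ on $U^\perp$ only.

Apply Lemma 8 to the projections of the vectors $y$ onto $U^\perp$, with $L=t^{50}m\ln(1/u)$ and $\zeta=u^{27}$. By the separation claim we may take $K_0=e^{M/t^2}+1$. We have $\Lambda\le Ct^{90}m\ln^2u\le CM/t^6$, so the subfamily is large enough. Except with probability $u^{5m}$, a fraction $e^{-\Lambda}$ of its members reach a residual of norm at most $u^{26}\sqrt m$.

If $g$ is tame, the unrevealed part adds at most $3\sqrt Nu^{27}$. These surviving members then satisfy

$$|\hat h+(gy)_{D_1\cup D'}|\le u^{25}\sqrt m.\tag{12}$$

*Invertibility.* For a survivor, define $F:V\to\mathbb R^{D_1}$ by $(Fv)_i=((Av)_i-\omega_v)/\eta$. For a unit vector $\xi$, we have $\xi\cdot Fv=(\gamma_0+\gamma)\cdot P_Uv$. Here $\gamma_0\in U$ is known, and $\gamma$ is a standard Gaussian in $U$ that has not yet been revealed.

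Santaló's inequality [18] states that a symmetric convex body in $\mathbb R^d$ and its polar have volume product at most that of the ball, and hence at most $(2\pi e/d)^d$. The density of $\gamma$ is at most $1$, so (11) gives

$$\mathbb P\Big(\sup_{v\in\mathcal K}|\xi\cdot Fv|\le2u^{20}\sqrt m\Big)\le(Cu^{17})^d.$$

The unit sphere of $\mathbb R^q$ has a $u^{21}$-net of at most $2q(3u^{-21})^{q-1}$ points [19]. Since $17d-21(q-1)\ge7m$, the union bound over this net is at most $u^{5m}$.

By Markov's inequality, except with probability $2u^{5m}$, at least half the survivors avoid the displayed event at every net point. If $A$ is tame, (10) then shows that the support function of $F\mathcal K$ is at least $u^{20}\sqrt m$ in every direction. So $F\mathcal K$ contains the ball of that radius.

*Correction.* By (12), for each such survivor there is $v\in u^5\mathcal K$ with $Fv=-(h+gy)_{D_1}$. The pair $(y+v,\omega+\omega_v)$ satisfies (a) with defect set $D\setminus D_1$.

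For $i\in D'$, the new slack is at least $\eta\,(2(1+h_i^+)-E_i)$, where

$$E_i=\hat h_i+(gy)_i+((Av)_i-\omega_v)/\eta.$$

By (10) and (12), $|E|\le2u^4\sqrt m$. Let $D''$ be the set of rows with $E_i>(1+h_i^+)/2$. The rows of $D'\setminus D''$ now have slack at least $3\eta/2$, and

$$\sum_{D''}(1+h_i^+)^2\le16u^8m.$$

If $m=1$, then $D''$ and $D\setminus D_1$ are empty. Otherwise $m'\ge m/2$, so $|D''|\le m'$. The choice of $D_1$ gives $\sum_{D\setminus D_1}h_i^2\le\beta_mm'$. The correction changes $(h_i)_{i\in D\cup D'}$ by a vector of norm at most $u^4\sqrt m$. Hence (c) holds at level $m'$, with defect sets $D\setminus D_1$ and $D''$.

Finally, divide by $|y+v|\in[1,1+u^{10}]$. This preserves (a) and (c). Each entry of the new list is at least $1/(1+u)$ times the corresponding old entry, so (b) holds with $\beta_{m'}$. The family has shrunk by a factor of at most $2u^{-Cm}e^\Lambda\le\exp(t^{91}m\ln^2u)$. ∎

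### 4. Iteration

At level $m$ there are at most $u^{-3m}$ pairs $(D,D')$. For each pair, apply Lemma 10 to the family of all $m$-solutions for $a$ with these defect sets that are also $m_0$-solutions for $b^T$. This last condition does not involve $g$. Likewise, apply it to the $m$-solutions for $b^T$ that are $0$-solutions for $a$, a condition that does not involve $\tilde g$.

The total failure probability, over all levels and all defect sets, is at most

$$6\sum_{m=1}^{m_0}(m/N)^{2m}=o(1),$$

and whp all the matrices are tame.

Start from the $K/4$ pairs of Lemma 9. Reduce first the defects of $a$ to zero, and then those of $b^T$, keeping at each level the most common defect sets. The logarithm of the total loss is at most

$$2\sum_{l:\,m_l\ge1}t^{92}m_l\ln^2(N/m_l)\le Ct^{96}m_0\le\frac M{2t^2}.$$

Since $K\ge e^{M/t}$, every family used is large enough for Lemma 10. At least $Ke^{-M/t^2}$ pairs remain, and each supports a NE. ∎
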